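# The Cost of the Parameterization in Black-Box Acceleration of SCF Iteration for Convex Nonlinear Eigenvector Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration and related mixing schemes use only the inputs and outputs of self-consistent field (SCF) steps. We ask how many steps the best deterministic scheme of this kind needs in the worst case. The problems considered have a convex quadratic energy in $p$ Rayleigh quotients, scaled to unit size. The answer depends strongly on which quantities are mixed. For the Rayleigh quotients in arbitrary linear coordinates, we give a globally convergent scheme that reaches energy error $\varepsilon$ in $O(p^2\log(p/\varepsilon))$ steps, with no eigengap assumption. We prove that this is optimal up to a factor $O(\log p)$ when $\varepsilon\le p^{-36}$, although $O(p\log(1/\varepsilon))$ steps suffice in coordinates normalized by the interaction. A smooth nonlinear change of coordinates close to the identity can raise the count from $O(p^2)$ to $2^p$ on a problem with eigengap $2^{-O(p)}$. Schemes that mix basis matrices of bounded norm can need a number of steps exponential in the matrix size, even for $p=3$ and a constant eigengap.

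**Keywords:** SCF iteration, eigenvector nonlinearity, Anderson acceleration, unitarily invariant parameterization, oracle complexity

## 1 Introduction

Let $H$ map $n\times k$ matrices to Hermitian $n\times n$ matrices, and let it be invariant under $X\mapsto XQ$ for unitary $Q$. The associated nonlinear eigenvector problem (NEPv) asks for $X$ with orthonormal columns such that
$$
H(X)X=X\Lambda, \tag{1}
$$
where $\Lambda$ carries the $k$ smallest eigenvalues of $H(X)$. An SCF step freezes the matrix and computes an eigenbasis for these eigenvalues. The plain iteration can be slow or divergent, so each new input is usually formed by mixing earlier inputs and outputs [1, 19].

Lu, Werner and Bai [13] describe three forms of Anderson acceleration (AA) for (1). The first mixes a *unitarily invariant (ui) parameterization*, meaning a vector $\rho(X)=\rho(XQ)$ such that $H(X)=\widehat H(\rho(X))$. The other two mix basis matrices, either after alignment or on the Grassmannian. The three forms behave similarly in their experiments. They leave the convergence theory open, and single out the influence of the ui-parameterization.

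Existing analyses of AA fix a scheme and study its convergence [6, 8, 12, 20, 21]. They do not say whether a parameterization imposes a cost that no scheme can avoid. For convex energies, damping with decreasing weights is the Frank–Wolfe method, which converges globally in $O(1/\varepsilon)$ steps [11]. Optimal damping [5] also evaluates the energy; see [4] for an analysis of damped SCF. If the interaction is known, classical cutting-plane methods need $O(p\log(1/\varepsilon))$ steps [16, 17]. AA does not use that knowledge.

We study the influence of the parameterization on all deterministic schemes that, like AA, see only the inputs and outputs of SCF steps. We work with NEPv that have a convex quadratic energy. This class includes the model Kohn–Sham and Gross–Pitaevskii problems of [13].

**Contributions.** The table gives worst-case numbers of SCF steps for problems of unit scale. The first two rows refer to energy error $\varepsilon\le p^{-36}$, with $p\ge32$. The last two count the steps before any output has a nonzero component along the solution.

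| Quantity mixed | Lower bound | Upper bound |
|---|---|---|
| Rayleigh quotients, normalized coordinates | $\Omega\big(p\log(1/\varepsilon)/\log p\big)$ | $O(p\log(1/\varepsilon))$ |
| Rayleigh quotients, arbitrary linear coordinates | $\Omega\big(p^2\log(1/\varepsilon)/\log p\big)$ | $O(p^2\log(1/\varepsilon))$ |
| Rayleigh quotients, nonlinear coordinates | $2^p$, at eigengap $2^{-O(p)}$ | – |
| Basis matrices of bounded norm | $2^{\Omega(n)}$, at $p=3$ and eigengap $1/16$ | – |

The first row is essentially classical. The other three are proved here.

- For linear coordinates, we give a mixing scheme with a global linear rate that depends only on $p$ (Theorem 1). Our main result is that its quadratic dependence on $p$ is necessary, up to a factor $\log p$, even for almost normalized coordinates (Theorem 2).
- For nonlinear coordinates, we show that changing only the parameterization of one fixed NEPv can make it exponentially harder (Theorem 3).
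- For basis mixing, we give a problem on which Grassmannian AA fails from all but an exponentially small fraction of starting vectors, for every window size. Aligned AA fails as well if its iterates obey a fixed norm bound. Averaging three parameters solves the same problem in three steps (Theorem 4).

Several tools are borrowed. Theorem 1 combines accuracy certificates for cutting-plane methods [16] with the "ellipsoid against hope" idea [18], in the form developed for linear deviations in games and variational inequalities [7, 22]. Theorem 2 uses Nemirovski's chain of hidden directions [15]. It places the chain behind a barrier, as Marsden et al. [14] do to bound memory. Here the barrier is hidden in the interaction, and memory is unlimited. The nested scales in Theorem 3 resemble the recursion in [3].

**Organization.** Section 2 defines the problems and the schemes. Sections 3, 4 and 5 treat linear parameterizations, nonlinear parameterizations and basis matrices. Section 6 contains concluding remarks.

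**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum norm. The closed unit ball of $\mathbb R^p$ is $\mathbb B$, and $e_j$ is a coordinate vector. The matrix of canonical angles is $\Theta(X,Y)$. Logarithms are natural.

## 2 Convex NEPv and Black-Box Schemes

### 2.1 Convex NEPv and Their Parameterizations

Let $\mathcal D=\{P=P^H:0\preceq P\preceq I,\ \operatorname{tr}P=k\}$. This set is the convex hull of the rank-$k$ orthogonal projectors.

**Definition 1** (convex NEPv). Let $A,M_1,\dots,M_p$ be Hermitian, and let $K\in\mathbb R^{p,p}$ be symmetric positive semidefinite. Put $\rho(P)=(\operatorname{tr}M_jP)_{j=1}^p$, scaled so that $\rho(\mathcal D)\subset\mathbb B$. A *convex NEPv* is problem (1) with
$$
H(X)=\widehat H(\rho(XX^H)),\qquad \widehat H(x)=A+\sum_{j=1}^p(Kx)_jM_j .
$$
Its *energy* is $\mathcal E(P)=\operatorname{tr}(AP)+\phi(\rho(P))$, where $\phi(x)=\frac12x^TKx$. We write $\mathcal E^*=\min_{\mathcal D}\mathcal E$. The parameterization is *normalized* if $K$ is a multiple of $I$. *Unit scale* means $\|K\|\le2$.

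A linear change $\rho\mapsto G\rho$ replaces $K$ by $G^{-T}KG^{-1}$. Every convex NEPv with $K\ne0$ has the normalized parameterization $(K/\|K\|)^{1/2}\rho$, with interaction matrix $\|K\|I$.

**Example 1.** The Kohn–Sham model in [13] has $M_j=e_je_j^T/\sqrt k$ and $K=k\gamma L^{-1}$, where $L$ is a discrete Laplacian. The Gross–Pitaevskii model has $k=1$, $M_j=e_je_j^T$ and $K=\gamma I$.

A small energy error implies closeness to a solution with an eigengap.

**Lemma 1.** *Let $X^*$ solve a convex NEPv with eigengap $\delta=\lambda_{k+1}-\lambda_k>0$ for $H(X^*)$. Put $P^*=X^*X^{*H}$. Then*
$$
\mathcal E(P)-\mathcal E(P^*)\ge\delta\operatorname{tr}((I-P^*)P)\qquad(P\in\mathcal D).
$$

*Proof.* By convexity, the left side is at least $\operatorname{tr}(H(X^*)(P-P^*))$. In an eigenbasis of $H(X^*)$, this trace equals
$$
\sum_{i>k}\lambda_iP_{ii}-\sum_{i\le k}\lambda_i(1-P_{ii}).
$$
The weights in both sums are nonnegative and add up to $\operatorname{tr}((I-P^*)P)$. ∎

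### 2.2 Black-Box Schemes

**Definition 2.** A *black-box scheme* is a deterministic rule that chooses inputs $x_1,x_2,\ldots\in\mathbb R^p$ from the data received so far. For input $x_i$ it receives an eigenbasis $X_i$ for the $k$ smallest eigenvalues of $\widehat H(x_i)$, together with $y_i=\rho(X_iX_i^H)$. After $T$ steps it returns
$$
\bar P=\sum_{i=1}^T\alpha_iX_iX_i^H,\qquad \alpha_i\ge0,\quad\sum_i\alpha_i=1 .
$$
Its *energy error* is $\mathcal E(\bar P)-\mathcal E^*$.

The inputs are unrestricted. Damping, Broyden mixing, and AA with any window or residual-based safeguard are all included. We count only SCF steps and assume exact arithmetic. If an eigenspace is not unique, our upper bounds allow any choice, and our lower bounds use a fixed rule.

In each lower bound, every computed $X_i$ is orthogonal to $X^*$. By Lemma 1, the energy error is then at least the eigengap.

Most of our hard instances are diagonal, with $k=1$. Such a problem is given by *levels* $(a,y)\in\mathbb R\times\mathbb B$, one for each coordinate of $\mathbb R^n$. Here $a$ is the diagonal entry of $A$, and $y$ lists those of $M_1,\dots,M_p$. At input $x$ the level has *value* $a+y^TKx$. The SCF step returns the coordinate vector and the vector $y$ of the lowest level, with ties broken by index.

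## 3 Mixing in Linear Parameterizations

We first bound the energy error using only inputs and outputs. We then construct a scheme that drives this bound to zero, and finally prove the lower bound.

### 3.1 A Certificate from Inputs and Outputs

Write $r_i=y_i-x_i$ and $\bar y=\sum_i\alpha_iy_i$.

**Lemma 2.** *For all inputs and all convex weights,*
$$
\mathcal E(\bar P)-\mathcal E^*\le\sum_i\alpha_i\,r_i^T\big(\nabla\phi(\bar y)-\nabla\phi(x_i)\big).\tag{2}
$$

*Proof.* Let $P_i=X_iX_i^H$ and $v_i=\nabla\phi(x_i)$. The projector $P_i$ minimizes $\operatorname{tr}(AP)+v_i^T\rho(P)$ on $\mathcal D$. Also, $\phi(x_i)+v_i^T(\rho(P)-x_i)\le\phi(\rho(P))$. Together these give
$$
\operatorname{tr}(AP_i)+\phi(x_i)+v_i^Tr_i\le\mathcal E^* .
$$
(The left side is the Harris functional [10].) Averaging over $i$,
$$
\mathcal E(\bar P)-\mathcal E^*\le\sum_i\alpha_i\big(\phi(\bar y)-\phi(x_i)-v_i^Tr_i\big).
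$$
Now use $\phi(\bar y)-\phi(x_i)\le\nabla\phi(\bar y)^T(\bar y-x_i)$ and $\sum_i\alpha_i(\bar y-x_i)=\sum_i\alpha_ir_i$. ∎

AA makes $\sum_i\alpha_ir_i$ small. By (2), it is enough to make $\sum_i\alpha_ir_ix_i^T$ small as well, whatever $K$ is. We therefore define *lifted residuals* $R(x,r)\in\mathbb R^D$ and affine fields $F_z$, $z\in\mathbb R^D$, as follows. Matrices are regarded as vectors.

| Lifting | $D$ | $R(x,r)$ | $z$ | $F_z(x)$ | $L$ |
|---|---|---|---|---|---|
| general | $p^2+p$ | $[\,r,\ rx^T]$ | $[\,b,\ C\,]$ | $b+Cx$ | $\lVert K\rVert_F$ |
| normalized | $p+1$ | $(r,\ r^Tx)$ | $(b,c)$ | $b+cx$ | $\lVert K\rVert$ |

The second lifting is used only for normalized parameterizations. In both cases, for $x,y\in\mathbb B$,
$$
\langle z,R(x,r)\rangle=r^TF_z(x),\qquad \|R(x,y-x)\|\le2\sqrt2 .
$$
The field $x\mapsto K(\bar y-x)$ equals $F_z$ for some $z$ with $\|z\|\le\sqrt2L$. Hence (2) gives
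$$
\mathcal E(\bar P)-\mathcal E^*\le\sqrt2L\,\Big\|\sum_i\alpha_iR(x_i,r_i)\Big\|.\tag{3}
$$

### 3.2 The Lifted Mixing Scheme

**Algorithm 1** (lifted mixing). Let $Z_1$ be the unit ball of $\mathbb R^D$. For $i=1,2,\dots$:

1. Let $z_i$ be the centroid of $Z_i$.
2. Choose $x_i\in\mathbb B\cap\operatorname{span}(y_1,\dots,y_{i-1})$ such that $(y-x_i)^TF_{z_i}(x_i)\le0$ for all $y\in\mathbb B$.
3. Perform an SCF step at $x_i$, and set $R_i=R(x_i,y_i-x_i)$.
4. Choose convex weights $\alpha$ that minimize $\|\sum_{j\le i}\alpha_jR_j\|$. Call the minimum $\mu_i$, and stop if $\mu_i=0$.
5. Set $Z_{i+1}=\{z\in Z_i:\langle z,R_i\rangle\ge0\}$.

The first input is $x_1=0$. Any other starting point can be moved to the origin by shifting the $M_j$ by multiples of $I$, adjusting $A$, and rescaling. The algorithm does not use $A$, $M_j$, $K$ or an eigengap.

**Theorem 1** (global convergence). *For every convex NEPv, Algorithm 1 is well defined. Either it stops with energy error zero, or after $T$ steps*
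$$
\mathcal E(\bar P)-\mathcal E^*\le8L\,e^{-T/(3D)}.\tag{4}
$$
*If the NEPv has a solution $X^*$ with eigengap $\delta>0$, then the output $X_i$ of largest weight satisfies*
$$
\|\sin\Theta(X_i,X^*)\|_F^2\le\frac{8LT}{\delta}\,e^{-T/(3D)} .
$$

*Proof.* We first justify step 2. Let $U=\operatorname{span}(y_1,\dots,y_{i-1})$, which contains all earlier inputs and residuals. The set $Z_i$ is symmetric about $\operatorname{span}(R_1,\dots,R_{i-1})$, so $z_i$ lies in that span. Therefore $F_{z_i}$ maps $U$ into $U$.

Let $\Pi$ be the projection onto $\mathbb B$. By Brouwer's theorem, $x\mapsto\Pi(x+F_{z_i}(x))$ has a fixed point in $\mathbb B\cap U$. Any fixed point satisfies the inequality in step 2. Taking $y=y_i$ there gives
$$
\langle z_i,R_i\rangle\le0 .
$$

If the algorithm stops, (3) shows that the error is zero. Otherwise $\mu_T>0$, and all $R_i$ are nonzero. Grünbaum's theorem [9] states that each side of a hyperplane through the centroid of a convex body holds at least the fraction $1/e$ of its volume. Hence
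$$
\operatorname{vol}Z_{T+1}\le(1-1/e)^T\operatorname{vol}Z_1\le e^{-T/3}\operatorname{vol}Z_1 .
$$

Let $\zeta$ be the unit vector along the point of least norm in $\operatorname{conv}(R_1,\dots,R_T)$. Then $\langle\zeta,R_i\rangle\ge\mu_T$ for all $i$. Since $\|R_i\|\le2\sqrt2$, the set $Z_{T+1}$ contains the ball of radius $\mu_T/(4\sqrt2)$ about $\zeta/2$. In particular, the next centroid is defined. Comparing volumes gives $\mu_T\le4\sqrt2\,e^{-T/(3D)}$, and (4) follows from (3).

Finally, Lemma 1 shows that $\delta\sum_i\alpha_i\|\sin\Theta(X_i,X^*)\|_F^2$ is at most the energy error. The largest weight is at least $1/T$. ∎

**Remark 1** (implementation). Exact centroids are expensive. One may replace $Z_i$ by the enclosing ellipsoid of the ellipsoid method. The same volume argument then gives $O(D^2\log(L/\varepsilon))$ steps. Additional inputs in $\mathbb B$, such as those proposed by AA, only shrink $Z_i$ and $\mu_i$. Thus AA steps can be interleaved without losing global convergence.

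### 3.3 A Nearly Matching Lower Bound

The general lifting takes about $p$ times as many steps as the normalized one. We now show that every scheme must pay this factor, up to $\log p$.

**Theorem 2** (cost of linear coordinates). *Let $p\ge32$ and $0<\varepsilon\le p^{-36}$. For every black-box scheme there is a convex NEPv with*
$$
k=1,\qquad n\le3p,\qquad\|K-I\|\le2\varepsilon^{1/12},
$$
*which has a solution $X^*$ with eigengap at least $4\varepsilon$, such that $X_i\perp X^*$ for all*
$$
i\le\frac{p^2\log(1/\varepsilon)}{180\log p}.\tag{5}
$$

The solution will lie in a thin valley whose position depends on an unknown matrix $B$. To reach it, a scheme must visit the valley at $\Omega(p)$ independent points. Those visits fix $\Omega(p^2\log(1/\varepsilon))$ bits of $B$, whereas one SCF step reveals $O(\log p)$ bits.

*Proof.* **Step 1: the problems.** Set
$$
m=\lfloor p/2\rfloor,\quad N=\lfloor(m-1)/2\rfloor,\quad s=\varepsilon^{1/3},\quad h=s^2,\quad\omega=m^2h,\quad\Gamma=m^3\varepsilon .
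$$
Then $m\ge16$, $s\le m^{-12}$, $sh=\varepsilon$ and $\Gamma=ms\omega$. Write $x=(u,w)$ with $u,w\in\mathbb R^m$. If $p$ is odd, we add a coordinate in which all levels vanish and $K$ acts as the identity.

Let $\mathcal Q$ be the cube of $m\times m$ matrices with entries in $[-\beta,\beta]$, where $\beta=s^{1/4}/m$. For $B\in\mathcal Q$, define $K$ by
$$
x^TKx=\|u-Bw\|^2+\|w\|^2 .
$$
Since $\|B\|\le s^{1/4}$, we have $\|K-I\|\le\|B\|+\|B\|^2\le2\varepsilon^{1/12}$. The vector $v=Kx$ has components
$$
v_u=u-Bw,\qquad v_w=w-B^Tv_u .
$$

Given orthonormal $\sigma_0,\dots,\sigma_N\in\mathbb R^m$, we use three kinds of levels:

- *walls* $(\Gamma,(\pm e_j,0))$ and $(\Gamma,(0,\pm2ms\,e_j))$, for $1\le j\le m$;
- *chain levels* $(j\varepsilon,(0,s\sigma_j))$, for $0\le j\le N$;
- the *target* $((N+1)\varepsilon,y^*)$, where $y^*=(Bw^*,w^*)$ and $w^*=mh\sum_j\sigma_j$.

There are at most $5m$ levels. We have $\|w^*\|\le\omega/4$ and $\|y^*\|\le\omega\le s$.

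**Step 2: the values of the levels.** Put
$$
\nu=\max\{\|v_u\|_\infty/(2\Gamma),\ \|v_w\|_\infty/\omega\}.
$$
The lowest wall has value $\Gamma(1-2\nu)$. Since $2\Gamma\le\omega$, we also have $\|v\|\le m\omega\nu$.

If $\nu>1$, the lowest wall is below $-\Gamma\nu$. All other levels are at least $-s\|v\|\ge-\Gamma\nu$. So a wall is returned, whatever the $\sigma_j$ are.

If $\nu\le1$, then
$$
|v^Ty^*|\le m\omega^2=m^5s\varepsilon\le\varepsilon/8,\qquad
\|v_w-w\|\le2\sqrt m\,\Gamma\le h/8.\tag{6}
$$

At $x=y^*$ we have $v=(0,w^*)$ and $\nu\le1/4$. There the walls are at least $\Gamma/2$, the chain levels are at least $m\varepsilon$, and the target is at most $(N+9/8)\varepsilon$. The target's coordinate vector is therefore a solution, with eigengap at least $4\varepsilon$.

**Step 3: the adversary.** We answer the inputs while maintaining a measurable set $\mathcal B\subset\mathcal Q$, a counter $t$, a $t$-dimensional subspace $W_t$, and vectors $\sigma_0,\dots,\sigma_t$. Initially $\mathcal B=\mathcal Q$, $t=0$ and $W_0=\{0\}$, and $\sigma_0$ is any unit vector. At input $(u,w)$ we proceed as follows.

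1. Split $\mathcal B$ according to whether $\nu\le1$, and keep a part of largest volume.
2. If we kept $\nu\le1$ and $\operatorname{dist}(w,W_t)>h/4$, call the input a *pivot*. Increase $t$, set $W_t=W_{t-1}+\operatorname{span}(w)$, and choose a unit vector $\sigma_t$ orthogonal to $W_t$ and to $\sigma_0,\dots,\sigma_{t-1}$.
3. Split $\mathcal B$ according to which of the walls and the chain levels $0,\dots,t$ is lowest. Keep a part of largest volume, and return its level.

The choice of $\sigma_t$ is possible for $t\le N$, because $2N<m$. Each input divides the volume by at most $10m\le p^{3/2}$. After $T$ inputs,
$$
\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal Q\ge p^{-3T/2}.\tag{7}
$$

**Step 4: there are fewer than $N$ pivots.** Suppose that $N$ pivots $(u^{(l)},w^{(l)})$ have occurred. For each $B\in\mathcal B$, the $j$th row $b^T$ of $B$ satisfies
$$
|b^Tw^{(l)}-u_j^{(l)}|\le2\Gamma\qquad(1\le l\le N).
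$$
Apply Gram–Schmidt to the $w^{(l)}$ and complete the result to an orthonormal basis. In this basis the constraints are triangular, with diagonal entries larger than $h/4$. Each of the first $N$ coordinates of $b$ is thus confined, given the preceding ones, to an interval of length $16\Gamma/h=16m^3s$. Each remaining coordinate lies in an interval of length $2\beta\sqrt m$.

Since $m-N\le2N$, the admissible rows have relative volume at most
$$
\Big(\frac{16m^3s}{2\beta}\Big)^Nm^{(m-N)/2}\le(8m^5s^{3/4})^N\le s^{N/4}.
$$
Multiplying over the $m$ rows gives $\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal Q\le\varepsilon^{mN/12}$. We have $N\ge7m/16$ and $m\ge31p/64$, so $mN>p^2/10$. By (7),
$$
T\ge\frac{mN\log(1/\varepsilon)}{18\log p}>\frac{p^2\log(1/\varepsilon)}{180\log p}.
$$
Hence $t<N$ throughout the range (5).

**Step 5: consistency.** At the end of that range, choose any $B\in\mathcal B$. Complete the orthonormal family with vectors $\sigma_{t+1},\dots,\sigma_N$ orthogonal to the final $W_t$. This is possible because $t+N+1\le m$.

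We check that every answer is correct for the resulting NEPv. For inputs with $\nu>1$, this follows from Step 2. Consider an input with $\nu\le1$, and let $t$ be the counter when it was answered. Then $\operatorname{dist}(w,W_t)\le h/4$, and $\sigma_j\perp W_t$ for all $j\ge t$. By (6),
$$
|s\,\sigma_j^Tv_w|\le3\varepsilon/8\qquad(j\ge t).
$$
Chain level $t$ is at most $(t+3/8)\varepsilon$. Every later chain level is at least $(t+5/8)\varepsilon$, and the target is at least $(N+7/8)\varepsilon$. So the adversary returned the lowest level, and this level was never the target. ∎

**Remark 2** (charge-density mixing). Let $Y$ have the level vectors as its columns. The problems above have the Kohn–Sham form
$$
H(X)=A+\operatorname{Diag}\big(Y^TKY\operatorname{diag}(XX^T)\big).
$$
Consider a scheme that mixes charge densities, starts at a wall, and uses only linear combinations of its starting density and its outputs. It can be simulated by a scheme of Definition 2. It therefore needs $\Omega(n^2\log(1/\varepsilon)/\log n)$ steps.

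**Remark 3** (normalized coordinates). A standard counting argument gives the first lower bound in the table. Take $K=I$ and an unknown $y^*\in[-\frac1{2p},\frac1{2p}]^p$. Use the target $(0,y^*)$ and the levels $(\delta+\|y^*\|^2\mp y_j^*,\pm e_j)$. The eigengap is $\delta$, and the target is lowest only if $\|x-y^*\|_\infty\le2\delta$. At most $(2p)^T$ inputs can occur in $T$ steps before the target is found. Finding it for every $y^*$ thus requires $(2p)^T(4p\delta)^p\ge1$. Take $\delta=2\varepsilon$.

## 4 Mixing in Nonlinear Parameterizations

A ui-parameterization need not be linear in $XX^H$. The one used for sparse PCA in [13], for instance, takes square roots. Given a diffeomorphism $\Psi$ of $\mathbb R^p$, the pair $\Psi\circ\rho$ and $\widehat H\circ\Psi^{-1}$ parameterizes the same NEPv. A black-box scheme now submits $\xi_i$ and receives $X_i$ and $\Psi(y_i)$, computed at $x_i=\Psi^{-1}(\xi_i)$. It is not told $\Psi$.

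**Theorem 3** (cost of nonlinear coordinates). *Let $p\ge1$ and $0<\eta\le1/4$. There is a convex NEPv with $K=I$, $k=1$ and $n=2p+1$, whose solution $X^*$ has eigengap at least $(\eta/100)^{4p}$, with the following property.*

*For every black-box scheme there is a smooth map $f$, which is $2\eta$-Lipschitz in the maximum norm, such that $X_i\perp X^*$ for all $i<2^p$ in the parameterization given by $\Psi^{-1}(\xi)=\xi-f(\xi)$.*

In the original coordinates, Theorem 1 finds $X^*$ in $O(p^2\log(1/\eta))$ steps.

*Proof.* All distances in this proof are in the maximum norm. Put
$$
\tau=\eta/100,\qquad c_j=\tau^{2(p-j)},\qquad d_j=\tau^{2p+j},\qquad\varrho_j=4d_j/\eta .
$$
The levels are the target $(0,0)$ and the pairs $(c_jd_j/4,\pm c_je_j)$ for $1\le j\le p$. The target gives a solution with eigengap $c_1d_1/4\ge\tau^{4p}$. At a point $x$, the lower level of pair $j$ has value $-\psi_j$, where
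$$
\psi_j=c_j(|x_j|-d_j/4).
$$
From here on, subscripts on $x$, $\xi$ and $f$ denote coordinates.

**Step 1: the adversary.** We define each $f_j$ on a growing finite set $S_j$, keeping it $\eta$-Lipschitz with values in $[-d_j,d_j]$. Such a function can always be extended, by McShane's formula followed by truncation. Initially $S_j$ consists of the points $\pm c_le_l$, with $f_j=0$ there. Thus $\Psi$ will fix all these points.

At input $\xi$, consider $j=p,p-1,\dots,1$ in turn. We *expose* $j$ unless an exposed $l>j$ has
$$
\psi_l>c_j(|\xi_j|+d_j).\tag{8}
$$
To expose $j$, we define $f_j(\xi)$, add $\xi$ to $S_j$, and compute $x_j=\xi_j-f_j(\xi)$ and $\psi_j$. If $\xi$ was at distance at least $\varrho_j/2$ from $S_j$, every value in $[-d_j,d_j]$ is admissible. In that case we choose $f_j(\xi)=\pm d_j$ so that $|x_j|\ge d_j$. Otherwise we choose any admissible value.

By (8), an unexposed pair cannot contain the lowest level, however $f$ is later extended. The exposed values therefore determine the answer. We stop when the target is a lowest level, or after $2^p-1$ inputs.

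**Step 2: good inputs.** Call an input *$j$-good* if every $l\ge j$ is exposed and has $|x_l|\le d_l/2$. Every input is $(p+1)$-good. If the target is lowest, all exposed $\psi_l$ are nonpositive. Then (8) never holds, and the input is $1$-good.

Suppose that $j$ is exposed at $\xi$ and that $|\xi_j|\le2\varrho_j$. We claim that $\xi$ is $(j+1)$-good. We may assume $j<p$. Every exposed $l>j$ satisfies
$$
\psi_l\le c_j(2\varrho_j+d_j)\le9c_jd_j/\eta\le c_{j+1}d_{j+1}/4 .
$$
The products $c_ld_l$ increase with $l$. So (8) excludes no index larger than $j$, and $|x_l|\le d_l/2$ for all $l>j$. This proves the claim.

**Step 3: each good input has a partner.** Let $\xi$ be $j$-good, with $j\le p$ and $\|\xi\|_\infty\le2\varrho_1$. We show that there is a $(j+1)$-good input $\xi'$, made no later than $\xi$, with
$$
d_j/3\le\|\xi-\xi'\|_\infty\le\varrho_j.\tag{9}
$$
Let $\xi'$ be the first input within distance $\varrho_j$ of $\xi$ at which $j$ was exposed. Since $|\xi_j|\le3d_j/2$, we have $|\xi_j'|\le2\varrho_j$. By Step 2, $\xi'$ is $(j+1)$-good. If $\|\xi-\xi'\|_\infty\ge\varrho_j/2$, then (9) holds.

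Otherwise, note that the ball of radius $\varrho_j$ about $\xi$ contains no initial point of $S_j$, because $3\varrho_1<c_1$. So $\xi'$ was at distance at least $\varrho_j/2$ from $S_j$ when it was submitted, and the adversary made $|x_j'|\ge d_j$. Since $|x_j|\le d_j/2$,
$$
d_j/2\le|x_j-x_j'|\le(1+\eta)\|\xi-\xi'\|_\infty .
$$
This gives (9).

**Step 4: counting.** Suppose that the target is lowest at some input. That input is $1$-good and has norm at most $3d_1/2$. Take it as the root of a binary tree. At stage $j=1,\dots,p$, give each current leaf $\xi$ the two children $\xi$ and $\xi'$ from Step 3. Both children are $(j+1)$-good. All nodes have norm at most $3d_1/2+\sum_j\varrho_j\le2\varrho_1$, so Step 3 continues to apply.

Two final leaves whose paths separate at stage $j$ are at distance at least
$$
\frac{d_j}3-2\sum_{l>j}\varrho_l\ge\Big(\frac13-\frac{0.08}{1-\tau}\Big)d_j>0 .
$$
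The scheme must therefore have made $2^p$ distinct inputs. Hence the target is not lowest at any of the first $2^p-1$.

**Step 5: smoothness.** Extend each $f_j$ to $\mathbb R^p$ as in Step 1, and mollify it. Restore its values at the finitely many inputs and initial points by adding smooth bumps with disjoint supports. If the mollification is fine enough, the Lipschitz constant is at most $2\eta<1$. Then $\xi\mapsto\xi-f(\xi)$ is a diffeomorphism consistent with all the answers. ∎

## 5 Mixing of Basis Matrices

Aligned and Grassmannian AA [13, Algorithms 3 and 4] evaluate $H$ at a mixed basis matrix. We call a deterministic method a *basis scheme* if it submits $n\times k$ matrices $X$ and receives only the resulting eigenbases of $\widehat H(\rho(XX^H))$. The inputs of Grassmannian AA have norm one. Those of aligned AA need not, so we allow a norm bound $\gamma\ge1$.

The obstacle for such schemes is that $XX^H$ always has rank at most $k$, whereas a mixture of projectors can have higher rank.

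**Theorem 4** (cost of basis mixing). *Work over $\mathbb R$, with $k=1$ and $n\ge3$. Put $S=\operatorname{span}(e_1,e_2)$ and*
$$
\pi_n=2\exp\big(-(n-2)/(4\gamma^2)\big).
$$
*For each unit vector $q\perp S$ there is a convex NEPv with $p=3$ and $K=I$, having the solution $q$ with eigengap $1/16$, such that the following hold.*

*(a) For every basis scheme with inputs of norm at most $\gamma$, there is a $q$ for which $X_i\perp q$ whenever $i<1/\pi_n$.*

*(b) Fix $q$. There is a set of unit starting vectors $X_0$, of spherical measure at least $1-\pi_n$, with this property. If all inputs have norm at most $\gamma$ and are linear combinations of $X_0$ and earlier outputs, then every output is orthogonal to $q$.*

*(c) From each of these starting vectors, two plain SCF steps followed by one step at the average of their output parameters return $\pm q$.*

*Proof.* Identify $\mathbb R^3$ with the symmetric $2\times2$ matrices under the Frobenius norm. Let $P_S$ be the leading $2\times2$ block of $P$, and let $\Pi_S$ be the projector onto $S$. Define
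$$
\rho(P)=P_S+\tfrac14(q^TPq)I_2,\qquad A=\tfrac1{16}qq^T+(I-\Pi_S-qq^T).
$$
For $P\in\mathcal D$, the matrix $\rho(P)$ is positive semidefinite with trace at most one. It therefore lies in $\mathbb B$. With $K=I$,
$$
\widehat H(x)=A+(x\oplus0)+\tfrac14(\operatorname{tr}x)\,qq^T .
$$
At $X=q$, the eigenvalue along $q$ is $3/16$, both eigenvalues on $S$ are $1/4$, and all others are $1$. So $q$ is a solution with eigengap $1/16$.

For any input $X$, let $X_S$ be its component in $S$, and put $t=(q^TX)^2$. On $S$, the matrix $H(X)$ equals $X_SX_S^T+\frac t4I_2$, whose smallest eigenvalue is $t/4$. The eigenvalue along $q$ is at least $1/16+t/8$. If $t<1/2$, the output therefore lies in $S$ and is orthogonal to $X_S$. With a fixed rule for signs and for the case $X_S=0$, this output does not depend on $q$.

A spherical cap $\{u:u_1\ge a\}$, $a\ge0$, on the unit sphere of $\mathbb R^d$ has measure at most $e^{-da^2/2}$ [2, Lemma 2.2]. For a fixed input of norm at most $\gamma$, the set of $q$ with $t\ge1/2$ thus has measure at most $\pi_n$. Run the scheme with the $q$-independent outputs just described. Fewer than $1/\pi_n$ inputs cannot exclude every $q$, which proves (a).

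For (b), let $u$ be the normalized component of $X_0$ in $S^\perp$. Outside a set of measure at most $\pi_n$, we have $\gamma^2(q^Tu)^2<1/2$. Every input in $S+\operatorname{span}(u)$ of norm at most $\gamma$ then has $t<1/2$. By induction, all outputs lie in $S$.

For (c), the first two outputs form an orthonormal basis of $S$. Their parameters average to $I_2/2$. At that input, the eigenvalues on $S$ are $1/2$ and the eigenvalue along $q$ is $5/16$. ∎

The Grassmannian exponential, logarithm and parallel transport stay in the span of their arguments. Part (b) therefore applies to Grassmannian AA with $\gamma=1$ and any window size. For real data and $k=1$, alignment changes only signs. So part (b) also applies to aligned AA, with any reference basis, as long as its iterates have norm at most $\gamma$.

## 6 Concluding Remarks

For convex quadratic energies, the choice of what to mix sets a limit that no deterministic black-box scheme can overcome. At high accuracy, and up to a factor $\log p$, normalized Rayleigh quotients cost $p$ SCF steps per digit in the worst case, and arbitrary linear coordinates cost $p^2$. Nonlinear coordinates and basis matrices can cost exponentially many steps. This favors mixing a quantity that is linear in the projector, in the metric of the interaction when that metric is available.

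These are global worst-case results, and they are compatible with the similar behavior of the three variants observed in [13]. They do not give the local rate of windowed AA itself. The lower bounds do not apply to methods that use eigenvalues, energies, or $H$ and its derivative directly, such as Newton acceleration. Algorithm 1 has not been tested numerically.

The factor $\log p$ between Theorems 1 and 2 remains open. So do the range of moderate accuracies, for which the exponent $36$ was not optimized, and the extension of Theorems 2 and 3 to randomized schemes.

## References

1. D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. ACM 12 (1965).
2. K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997.
3. M. Blanchard, *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems*, FOCS, 2024.
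4. E. Cancès, G. Kemlin and A. Levitt, *Convergence analysis of direct minimization and self-consistent iterations*, SIAM J. Matrix Anal. Appl. 42 (2021).
5. E. Cancès and C. Le Bris, *Can we outperform the DIIS approach for electronic structure calculations?*, Int. J. Quantum Chem. 79 (2000).
6. M. Chupin, M.-S. Dupuy, G. Legendre and É. Séré, *Convergence analysis of adaptive DIIS algorithms with application to electronic ground state calculations*, ESAIM: M2AN 55 (2021).
7. C. Daskalakis, G. Farina, M. Fishelson, C. Pipis and J. Schneider, *Efficient learning and computation of linear correlated equilibrium in general convex games*, STOC, 2025.
8. C. Garner, G. Lerman and T. Zhang, *Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations*, arXiv:2311.02490.
9. B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. 10 (1960).
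10. J. Harris, *Simplified method for calculating the energy of weakly interacting fragments*, Phys. Rev. B 31 (1985).
11. M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, ICML, 2013.
12. G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, arXiv:2610.30073.
13. D. Lu, T. Werner and Z. Bai, *Anderson acceleration of SCF iteration and Newton's method for solving nonlinear eigenvector problems*, arXiv:2611.22819.
14. A. Marsden, V. Sharan, A. Sidford and G. Valiant, *Efficient convex optimization requires superlinear memory*, COLT, 2022.
15. A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity 10 (1994).
16. A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. 35 (2010).
17. A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
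18. C. H. Papadimitriou and T. Roughgarden, *Computing correlated equilibria in multi-player games*, J. ACM 55 (2008).
19. P. Pulay, *Convergence acceleration of iterative sequences. The case of SCF iteration*, Chem. Phys. Lett. 73 (1980).
20. T. Quartz, J. Liu and H. De Sterck, *On the global convergence of Anderson acceleration*, arXiv:2612.02735.
21. A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal. 53 (2015).
22. B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm, *Expected variational inequalities*, ICML, 2025.
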